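\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newcommand{\flt}{\texttt{FLT}_{\alpha}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for the Momentum-Filtered Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Momentum-Filtered Optimizer (MoFO) is a variant of Adam for fine-tuning large language models. In each parameter block, it moves only the coordinates whose momentum is largest in magnitude. Chen et al.\ showed that full-batch MoFO reaches gradient norm $\mathcal{O}(\log T/\sqrt{T})$ on every smooth, lower-bounded loss when $0<\beta_1<\sqrt{\beta_2}<1$. Their proof uses a proposition and six lemmas, chiefly to show that both moment estimates and the filtered output follow the current gradient. We prove the same theorem in about a page, quoting only the descent lemma. Completing a square makes the progress of a step linear in the square root of the second moment. That quantity then has to be bounded only after summation over time, where $\sqrt{a^2+b^2}\le |a|+|b|$ suffices. The proof applies to every non-increasing learning rate schedule.
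\end{abstract}

\section{Introduction}

Fine-tuning adapts a large language model to a new task, but it can erase abilities acquired in pre-training. To limit this forgetting, \citet{chen2025} introduced the Momentum-Filtered Optimizer (MoFO). It maintains the two moment estimates of Adam \citep{kingma2014} and applies the Adam step only to the fraction $\alpha$ of each block with the largest momentum magnitudes. Their main theorem gives the rate $\mathcal{O}(\log T/\sqrt T)$ for the full-batch method. It needs no convexity, no bound on the gradients, and no stabilizing constant in the denominator.

The only proof of this theorem known to us is the original one, which extends the analysis of Adam by \citet{shi2021}. It expands both moments over the whole history, compares every past gradient with the current one, and evaluates the resulting series. A further argument exchanges the filter of the momentum for the filter of the gradient. \emph{How much of this work does the theorem require?}

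We show that most of it can be omitted if the estimates are made after summing over time. This note makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of the full theorem. It uses one induction, one completed square, and two one-step recursions. It expands no series, never compares the second moment with the current gradient alone from above, and needs no stability lemma for the filter.
\item With no additional steps, the proof gives an explicit bound for all non-increasing learning rates.
\end{itemize}
The elementary devices involved have precedents in the analysis of other optimizers, and we credit them in Section~\ref{sec:related}.

\section{Momentum-Filtered Optimizer (MoFO)}

\subsection{Motivation}

\textbf{Measuring progress against the momentum.} The filter maximizes the sum of the selected momentum magnitudes. If the step is paired with the momentum, this maximum appears directly, and the maximum is a norm. Passing from the momentum to the gradient then costs one triangle inequality.

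\textbf{Bounding the denominator in total.} At a given iteration, old gradients may make Adam's denominator much larger than the current gradient. However, the influence of each gradient decays geometrically. The sum of the denominators is therefore at most a constant times the sum of the gradient magnitudes. This holds for any input sequence and does not use smoothness.

\subsection{Formulation of MoFO}

Fix $\alpha\in(0,1]$ and a partition of $\{1,\dots,d\}$ into blocks of sizes $d_1,\dots,d_B$. Call a set of coordinates \emph{admissible} if it contains exactly $\lceil\alpha d_k\rceil$ elements of block $k$ for every $k$. All admissible sets have size
\[
n=\sum_{k=1}^B\lceil\alpha d_k\rceil\le\alpha d+B .
\]
For $x\in\mathbb{R}^d$, the filter $\flt(x)\in\{0,1\}^d$ is the indicator of an admissible set that takes the largest values of $|x_i|$ in each block. Ties may be broken in any way. Throughout, a norm without a subscript is the $L_{1,\text{top-}\alpha}$ norm of \citet{chen2025}:
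\[
\|x\|:=\|x\odot\flt(x)\|_1 .
\]

Starting from any $\theta_0\in\mathbb{R}^d$ and $m_0=v_0=0$, full-batch MoFO on a loss $\Loss$ computes, for $t\ge1$,
\begin{align*}
g_t&=\nabla\Loss(\theta_{t-1}),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & \hat m_t&=m_t/(1-\beta_1^t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&=v_t/(1-\beta_2^t),\\
u_t&=\flt(m_t)\odot\hat m_t/\sqrt{\hat v_t}, & \theta_t&=\theta_{t-1}-\eta_tu_t .
\end{align*}
Operations and inequalities on vectors are entrywise, and $x_{i,t}$ is entry $i$ of $x_t$. If $v_{i,t}=0$, then coordinate $i$ has seen only zero gradients, so $m_{i,t}=0$. In that case we read $0/0$ as $0$.

\section{Theoretical Analysis}

\subsection{Convergence Result}

We use the same assumption as \citet{chen2025}.

\begin{asmp}\label{asmp}
The loss $\Loss:\mathbb{R}^d\to\mathbb{R}$ is differentiable, $\Loss\ge\Loss^*$ for some $\Loss^*\in\mathbb{R}$, and $\|\nabla\Loss(x)-\nabla\Loss(y)\|_2\le L\|x-y\|_2$ for all $x,y$.
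\end{asmp}

\begin{thm}[Convergence of MoFO]\label{thm}
Let Assumption~\ref{asmp} hold, let $0<\beta_1<\sqrt{\beta_2}<1$, and put
\[
\Delta=\Loss(\theta_0)-\Loss^*,\qquad K=\frac{1}{\sqrt{1-\beta_2}\,(1-\beta_1/\sqrt{\beta_2})}.
\]
For all learning rates $\eta_1\ge\eta_2\ge\dots>0$ and all $T\ge1$,
\begin{equation}\label{eq:main}
(1-\sqrt{\beta_2})\sum_{t=1}^T\eta_t\|g_t\|
\le\Delta+\frac{4K}{1-\beta_1}\Big(\eta_1\|g_1\|+nLK\sum_{t=1}^T\eta_t^2\Big).
\end{equation}
In particular, if $\eta_t=\eta/\sqrt t$ with any $\eta>0$, then for every $p\in[1,\infty]$, as $T\to\infty$,
\begin{equation}\label{eq:rate}
\alpha\min_{0\le t\le T-1}\|\nabla\Loss(\theta_t)\|_p
\le\min_{0\le t\le T-1}\big\|\nabla\Loss(\theta_t)\odot\flt(\nabla\Loss(\theta_t))\big\|_1
=\mathcal{O}\Big(\frac{\log T}{\sqrt T}\Big).
\end{equation}
\end{thm}

Statement (\ref{eq:rate}) contains both conclusions of Theorem~1 of \citet{chen2025}. We outline the argument here and give every detail in Appendix~\ref{app}.

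\begin{proof}[\textbf{Proof Sketch of Theorem~\ref{thm}}]
Let $\lambda=1-\sqrt{\beta_2}$ and $r_t=\sqrt{v_t/(1-\beta_2)}$.

\textbf{Step I (Bounded updates).} An induction gives $|u_t|\le K$. Consecutive gradients therefore differ by $\mathcal{O}(\eta_t)$.

\textbf{Step II (Completing the square).} Applying $m^2/r\ge2\lambda|m|-\lambda^2r$ to the selected coordinates gives
\[
\ip{g_t}{u_t}\ge2\lambda\|g_t\|-\lambda^2\|r_t\|-(K+2)\|m_t-g_t\| .
\]

\textbf{Step III (Summing over time).} Sum this inequality with weights $\eta_t$. The second term on the right cancels at most half of the first. The last term, by Step~I, and the left side, by the descent lemma, each sum to at most $\mathcal{O}(1+\sum_t\eta_t^2)$.
\end{proof}

\subsection{Further Analysis}

\textbf{Comparison with the original proof.} Table~\ref{tab} lists the auxiliary results of \citet{chen2025} and what takes their place. None of them is assumed here. The main saving is their Lemma~5, the longest of the seven. Its proof establishes $\sqrt{v_{i,t}}\le|g_{i,t}|+\mathcal{O}(t^{-1/2})$, and our argument needs no estimate of this kind.

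\begin{table}[h]
\centering\small
\caption{The ingredients of the two proofs. Numbering follows the published version of \citet{chen2025}.}\label{tab}
\begin{tabular}{ll}
\toprule
Original proof & Present proof\\
\midrule
Proposition 1, Lemma 2: norm axioms and comparisons & The two observations (\ref{eq:norm})\\
Lemma 1: stability of the filtered output & Dropped; the triangle inequality suffices\\
Lemma 3: bounded updates & A one-line induction\\
Lemma 4: gradient drift between any two times & Dropped; only consecutive times occur\\
Lemma 5: coordinatewise alignment at each time & Dropped; a square is completed instead\\
Lemma 6: momentum error at each time & A summed one-step recursion\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Constants.} Assumption~\ref{asmp} gives the standard bound $\|g_1\|_2^2\le2L\Delta$, so $\|g_1\|\le\sqrt{2nL\Delta}$. As in the original proof, the rate thus depends on the loss only through $L$ and $\Delta$. The original theorem leaves its constant unspecified, and the explicit constants of the two proofs are incomparable. Our coefficient of $\log T/\sqrt T$ is linear in $n$, while theirs contains a term in $(\alpha d+B)^2$. On the other hand, our bound is divided by $1-\sqrt{\beta_2}$ and theirs by the larger number $\sqrt{1-\beta_2}$.

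\textbf{Fixed horizon.} If $T$ is known and $\eta_t=\eta/\sqrt T$ for all $t$, then (\ref{eq:main}) gives $\frac1T\sum_{t=1}^T\|g_t\|=\mathcal{O}(1/\sqrt T)$, with no logarithm.

\section{Related Works}\label{sec:related}

\subsection{Convergence of Adam-Type Methods}

\textbf{Comparison with the current gradient.} \citet{shi2021} analyze full-batch Adam under $\beta_1<\sqrt{\beta_2}$ without bounded gradients, and \citet{chen2025} adapt that analysis to the filter. The bound in our Step~I, including the constant $K$, is Lemma~3 of the latter paper; we reprove it by induction. The deterministic analysis of \citet{zhang2026}, for an orthogonalized variant of Adam, also bounds the denominator by the current gradient plus an error.

\textbf{Separating the denominator.} Using H\"older's or the Cauchy--Schwarz inequality to detach an adaptive denominator, and then bounding it through the gradients, is an established technique \citep{ward2019,li2025,xie2024}. Our completed square is its linear form. The closest precedent for Step~II is due to \citet{vaswani2026}. For unfiltered RMSProp, they combine Cauchy--Schwarz with a geometric sum of past gradient norms, which is the unrolled form of our recursion for $r_t$. They then use smoothness to compare the past norms with the present one. Summing the linear form over time lets us skip that comparison.

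\textbf{Other simplified analyses.} The proof of \citet{defossez2022} for stochastic Adam assumes bounded gradients and $\beta_1<\beta_2$. \citet{peng2025} treat Adam as a sign-like method, and their gradient-norm rates require a positive lower bound on the update magnitudes or on their expectations. Neither result covers Theorem~\ref{thm}.

\subsection{Normalized and Coordinate Descent}

Pairing a bounded step with the momentum, and controlling $m_t-g_t$ by a contractive recursion, is the method of \citet{cutkosky2020} for normalized SGD. \citet{pethick2025} use it with general norms, and we borrow it in Steps~II and~III. Without momentum, \citet{balles2020} prove the rate $\mathcal{O}(\log T/\sqrt T)$ for normalized steepest descent in any norm. In these methods, the inner product of the step with the vector being normalized equals a norm by construction. For MoFO, inequality (\ref{eq:square}) replaces that identity.

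MoFO's selection is a momentum version of the Gauss--Southwell rule \citep{nutini2015}. Recent analyses of selective updates by \citet{joo2026} and \citet{chang2026} concern other rules, based on random masks or on momentum--gradient alignment.

\section{Conclusion and Limitations}

The convergence theorem for MoFO follows from bounded updates, a completed square, and a summation. Because the proof works with sums, it does not produce the per-iteration descent inequality that \citet{chen2025} obtain as an intermediate step. Like theirs, it concerns smooth losses and full-batch gradients. We do not revisit their separate illustrative result on forgetting.

\newpage
\appendix
\section{Theoretical Analysis: Complete Proof}\label{app}

The only outside result we use is the descent lemma \citep[Lemma~1.2.3]{nesterov2004}: under Assumption~\ref{asmp}, $\Loss(y)\le\Loss(x)+\ip{\nabla\Loss(x)}{y-x}+\frac L2\|y-x\|_2^2$ for all $x,y$.

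\subsection{The Top-$\alpha$ Filter}

For every $x\in\mathbb{R}^d$,
\begin{equation}\label{eq:norm}
\|x\|=\max_{S\text{ admissible}}\ \sum_{i\in S}|x_i|,
\qquad\qquad
\alpha\|x\|_1\le\|x\|\le\sqrt n\,\|x\|_2 .
\end{equation}
The identity holds because the largest entries have the largest sum (compare \citealp[Section~3.2.3]{boyd2004}). The lower bound holds because, in each block, the selected magnitudes have at least the block's average. The upper bound is Cauchy--Schwarz. As a maximum of the seminorms $\sum_{i\in S}|x_i|$, the function $\|\cdot\|$ is homogeneous, satisfies the triangle inequality, and is non-decreasing in each $|x_i|$.

\subsection{Proof of Theorem~\ref{thm} (Convergence of MoFO)}

Put $\rho=\sqrt{\beta_2}$, $\lambda=1-\rho$, $r_t=\sqrt{v_t/(1-\beta_2)}$ and $e_t=m_t-g_t$, with $g_0=0$. Then $r_0=e_0=0$ and $r_t^2=\rho^2r_{t-1}^2+g_t^2$, so
\begin{equation}\label{eq:r}
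\max\{\rho r_{t-1},\,|g_t|\}\le r_t\le\rho r_{t-1}+|g_t| .
\end{equation}
Since $1-\beta\le1-\beta^t\le1$ for $\beta\in(0,1)$ and $t\ge1$, the bias-corrected moments satisfy
\begin{equation}\label{eq:bias}
|m_t|\le|\hat m_t|\le\frac{|m_t|}{1-\beta_1},
\qquad
\sqrt{1-\beta_2}\;r_t\le\sqrt{\hat v_t}\le r_t .
\end{equation}

\textbf{Step I (Bounded updates).} Let $\kappa=(1-\beta_1)/(1-\beta_1/\rho)$. Then $|m_t|\le\kappa r_t$. This is clear for $t=0$, and by induction and (\ref{eq:r}),
\[
|m_t|\le\beta_1\kappa r_{t-1}+(1-\beta_1)|g_t|\le(\kappa\beta_1/\rho+1-\beta_1)\,r_t=\kappa r_t .
\]
Hence $|u_t|\le K$ by (\ref{eq:bias}). Moreover, $u_t$ vanishes outside the admissible set $S_t$ selected by $\flt(m_t)$. With (\ref{eq:norm}) and Assumption~\ref{asmp}, this gives, for all $t\ge1$ and all $x$,
\begin{equation}\label{eq:step}
\ip{x}{u_t}\le K\|x\|,\qquad
\|u_t\|_2\le K\sqrt n,\qquad
\|g_{t+1}-g_t\|\le\sqrt n\,L\eta_t\|u_t\|_2\le nLK\eta_t .
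\end{equation}

\textbf{Step II (Completing the square).} Use in turn (\ref{eq:bias}), the inequality $(|m_{i,t}|-\lambda r_{i,t})^2\ge0$, and the fact that $S_t$ is admissible and attains the maximum in (\ref{eq:norm}) for $m_t$:
\begin{equation}\label{eq:square}
\ip{m_t}{u_t}\ge\sum_{i\in S_t}\frac{m_{i,t}^2}{r_{i,t}}
\ge\sum_{i\in S_t}\big(2\lambda|m_{i,t}|-\lambda^2r_{i,t}\big)
\ge2\lambda\|m_t\|-\lambda^2\|r_t\| .
\end{equation}
(A coordinate with $r_{i,t}=0$ contributes zero to both sums.) Since $g_t=m_t-e_t$, $\ip{e_t}{u_t}\le K\|e_t\|$, $\|m_t\|\ge\|g_t\|-\|e_t\|$ and $\lambda\le1$, we obtain
\begin{equation}\label{eq:progress}
2\lambda\|g_t\|-\lambda^2\|r_t\|\le\ip{g_t}{u_t}+(K+2)\|e_t\| .
\end{equation}

\textbf{Step III (Summing over time).} With all sums over $1\le t\le T$, let
\[
G=\sum\eta_t\|g_t\|,\qquad R=\sum\eta_t\|r_t\|,\qquad E=\sum\eta_t\|e_t\|,\qquad Q=\sum\eta_t^2 .
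\]
By (\ref{eq:r}) and the identity $e_t=\beta_1(e_{t-1}+g_{t-1}-g_t)$,
\[
\|r_t\|\le\rho\|r_{t-1}\|+\|g_t\|,\qquad
\|e_t\|\le\beta_1\|e_{t-1}\|+\|g_t-g_{t-1}\| .
\]
Multiply both inequalities by $\eta_t$ and sum. Because $\eta_t$ is non-increasing and $r_0=e_0=0$, we have $\sum\eta_t\|r_{t-1}\|\le R$ and $\sum\eta_t\|e_{t-1}\|\le E$. Using (\ref{eq:step}) for the gradient differences with $t\ge2$, we get
\[
\lambda R\le G,\qquad(1-\beta_1)E\le\eta_1\|g_1\|+nLKQ .
\]
The descent lemma and (\ref{eq:step}) give $\eta_t\ip{g_t}{u_t}\le\Loss(\theta_{t-1})-\Loss(\theta_t)+\frac12nLK^2\eta_t^2$. Summing (\ref{eq:progress}) with weights $\eta_t$ therefore yields
\[
\lambda G\le2\lambda G-\lambda^2R
\le\Delta+\tfrac12nLK^2Q+\frac{K+2}{1-\beta_1}\big(\eta_1\|g_1\|+nLKQ\big).
\]
As $K\ge1$, this implies (\ref{eq:main}).

Finally, let $\eta_t=\eta/\sqrt t$. Then $G\ge\eta\sqrt T\min_{1\le t\le T}\|g_t\|$ and $Q\le\eta^2(1+\log T)$, which gives the rate in (\ref{eq:rate}). The inequality in (\ref{eq:rate}) follows from $\alpha\|x\|_p\le\alpha\|x\|_1\le\|x\|$. \qed

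\end{document}
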